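# Average Reward Expectation Maximization Can Jam under Every Horizon Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pajarinen and Peltonen showed that traditional expectation maximization (EM) does not move in average reward Dec-POMDPs, and proposed a practical method with a finite, adaptive horizon. We show that no rule for choosing this horizon makes the method reach stationary points in general. For every $\varepsilon>0$ we construct a unichain aperiodic problem in which the method, started from most one-state controllers, never earns more than $\varepsilon$, although the reward can be raised monotonically to 1. The same holds for every EM algorithm whose M-step normalizes expected counts, whatever its latent variables. The practical method also fails for controllers with memory. One added agent can nearly freeze the controllers of any unichain aperiodic problem, provided their initial entries exceed a given positive bound. Finally, from an open set of initial controllers, the method fails in a three-agent world that mixes in constant time under every fixed action sequence.

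**Keywords:** Dec-POMDP, average reward, expectation maximization, jamming, lower bound.

## 1 Introduction

Decentralized partially observable Markov decision processes (Dec-POMDPs) model teams whose members act on private observations. When a team runs indefinitely, as wireless devices do, its natural score is the average reward. EM is a convenient way to optimize finite state controllers for such a team: each iteration computes expected counts and normalizes them, and there is no step size to tune.

Pajarinen and Peltonen [10] proved that, under mild conditions, the usual trajectory model leaves average reward EM at its initial point. Their practical method keeps the exact limiting distribution, truncates the backward messages at a horizon $T_\beta$, and doubles $T_\beta$ when the value drops. This leaves two ways to seek a convergence guarantee: a better horizon rule, or better latent variables.

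We show that neither gives a general guarantee, as long as the M-step normalizes counts. The cause is not truncation error. In our first example every update follows the exact natural gradient and strictly increases the value. However, two rarely used actions force the step lengths to have a small sum, so the other probabilities hardly change. The problem is fixed before the algorithm is chosen, and the bound holds for infinitely many iterations.

Theorem 1 proves this for one-state controllers. Theorems 2 and 3 extend the failure of the practical method to teams with memory. To our knowledge these are the *first examples in which average reward EM stays away from stationarity forever under every horizon schedule.*

## 2 Related Work

We discuss EM planning, convergence of EM, and failures of related ascent methods. *EM planning* for discounted reward was developed by Toussaint and Storkey [13], and for Dec-POMDPs by Kumar and Zilberstein [6]. The closest result to ours is Theorem 1 of [10], which concerns one latent variable model with infinite expected counts. Our lower bound also covers models with finite counts and the method that [10] recommends.

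For *EM in general*, Wu [15] proved that limit points are stationary under regularity conditions. These fail here because the average reward is singular at the boundary of the simplex. Meng and van Dyk [8] showed how the choice of latent variables affects speed. We use the standard view of EM as maximization of a minorizing function [7]. That shortened steps remain monotone goes back to Baum and Sell [2].

For *policy gradients*, Baxter and Bartlett [3] bound the bias of discounting in terms of mixing. Nota and Thomas [9] show that, at a given discount factor, the biased direction can lead to the worst policy. Zhang et al. [16] give a cooperative average reward example with a poor local optimum. Our first example has neither bias nor an interior local optimum.

For *constrained optimization*, convergence to a non-stationary point through ever shorter steps is known as jamming, and we take this idea from Wolfe [14]. Chen, Li and So [5] trap Bregman methods near non-stationary boundary points for any prescribed finite time. Anagnostides et al. [1] show that follow-the-regularized-leader can fail to approach stationarity. In our examples the trap is permanent, and the missed improvement involves only probabilities that stay bounded away from zero.

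## 3 Average Reward Dec-POMDP

A Dec-POMDP has finitely many world states $s$, joint actions $\boldsymbol a$ and joint observations $\boldsymbol o$, with probabilities $P(s'|s,\boldsymbol a)$ and $P(\boldsymbol o|s',\boldsymbol a)$ and rewards $R(s,\boldsymbol a)\in[0,1]$. Agent $i$ uses a finite state controller with states $q_i$, action distributions $P(a_i|q_i)$ and transition distributions $P(q_i'|q_i,o_i)$. We call each of these distributions a *row*. A controller is *fully stochastic* if all its entries are positive. A one-state controller is a single action row.

We call a problem *regular* if fully stochastic controllers make the Markov chain on $(s,\boldsymbol q)$ unichain and aperiodic. The chain then has a unique limiting distribution, and the **average reward** $g$ is the mean reward under it. All processes below are stationary and indexed by $t\in\mathbb Z$. The reward at time $t$ is $r_t$.

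We call a sequence of fully stochastic controllers **$\varepsilon$-jammed** if some row has two entries such that, at every iteration:

- the average reward is at most $\varepsilon$;
- both entries are at least half their initial values;
- moving probability from the first entry to the second increases $g$ at rate at least $1-\varepsilon$.

Such a sequence has poor value and does not approach first-order stationarity.

## 4 Expectation-Maximization Planning

**The practical method.** Consider a row $\theta$. Let $E_k$ be the event that the row is used and outputs $k$, at time 0 for an action row and between times 0 and 1 for a transition row. For a horizon $T=T_\beta\ge0$, let $W=\sum_{t=0}^{T+1}r_t$ for action rows and $W=\sum_{t=1}^{T+1}r_t$ for transition rows. Updates (11) and (12) of [10] are

$$\theta'_k=\frac{\theta_kQ(k)}{\sum_l\theta_lQ(l)},\qquad Q(k)=\mathbb E[W\mid E_k].\tag{1}$$

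All rows are updated with the same $T$. Rows that the stationary process never uses are left unchanged. A *horizon schedule* is any sequence of horizons, one per iteration. This includes the doubling rule, with or without a cap, and every other adaptive rule.

**Count-based EM.** Suppose the policy is a single row $\theta$. A *latent variable model* is an identity

$$g(\theta)+c=\sum_\omega c_\omega\prod_k\theta_k^{n_k(\omega)},\qquad c_\omega\ge0,\quad n_k(\omega)\ge0,$$

valid for all fully stochastic $\theta$. The index $\omega$ ranges over a countable set, and $c$ is any reward offset. The E-step computes the posterior means $N_k$ of the counts $n_k(\omega)$. The M-step sets $\theta'_k=N_k/\sum_lN_l$. If the total count is zero or infinite, the algorithm stays at $\theta$. The model may change at every iteration.

We need only one property of these updates. Let $f$ be a differentiable function of fully stochastic rows. We call $\theta'=\eta u$ an **EM step for $f$ of length $\eta$** if $u\ge0$, $\sum_ku_k=1/\eta$, and

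$$f(\vartheta)\ge f(\theta)+\sum_ku_k\log(\vartheta_k/\theta_k)\quad\text{for all fully stochastic }\vartheta.\tag{2}$$

Write $v_k=\theta_k\big(\partial_kf-\sum_l\theta_l\partial_lf\big)$ for the natural gradient of $f$. It does not depend on how $f$ is extended outside the simplex.

**Lemma 1.** *(a) An EM step of length $\eta$ satisfies $\theta'=\theta+\eta v$. (b) If $\theta+\eta v$ is an EM step, then so is $\theta+\eta'v$ for $0<\eta'<\eta$. (c) A count-based update with finite positive total count is an EM step for $g$, of length $1/\big((g+c)\sum_kN_k\big)$.*

*Proof.* (a) By (2), $\theta$ minimizes $f(\vartheta)-\sum_ku_k\log\vartheta_k$, so $\partial_kf-u_k/\theta_k$ does not depend on $k$. Averaging with weights $\theta_k$ identifies the common value and gives $u_k=\theta_k/\eta+v_k$.

(b) Since $\sum_k\theta_k\log(\vartheta_k/\theta_k)\le0$, adding a positive multiple of $\theta$ to $u$ preserves (2).

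(c) Jensen's inequality gives $\log\frac{g(\vartheta)+c}{g(\theta)+c}\ge\sum_kN_k\log(\vartheta_k/\theta_k)$. Apply $\log\xi\le\xi-1$ and take $u=(g(\theta)+c)N$. ∎

### 4.1 A Brake

All our examples contain a *brake agent*. It has $L\ge4$ actions, no observations, and a one-state controller $\theta$. Write $x=\theta_1$, $y=\theta_2$ and $z=\theta_3$.

The world holds a list and a one-bit *register*, and the reward is the value of the register. At each time, with probability $1/2$, the world appends the agent's action to the list, noting only whether it is 1, 2, 3 or another action. A fourth entry ends a *round*. The world then shuffles the entries uniformly into $(k_1,k_2,k_3,k_4)$, empties the list, and tosses a coin with heads probability $1/L$. The round signals

- *up* if $(k_1,k_2)=(1,2)$ and the coin shows heads;
- *down* if $(k_1,k_2)=(2,2)$ and the coin shows heads, or if $(k_1,k_2,k_3)=(1,1,1)$.

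Either signal causes a *refresh*, which overwrites the register for the next time step. With a fixed probability $w$, the new value is 1 for up and 0 for down. Otherwise it is a *payload* bit. Unless stated otherwise, the payload is 1 exactly when $k_4=3$.

The probabilities of up and down are $xy/L$ and $y^2/L+x^3$. Define

$$D=\frac yx+\frac{Lx^2}{y},\qquad \phi=\frac1{1+D},\qquad \rho=\frac{xy+y^2}{L}+x^3=\frac{xy(1+D)}L .\tag{3}$$

A round refreshes with probability $\rho$, and a refresh comes from up with probability $\phi$. Hence

$$g=w\phi+(1-w)z.\tag{4}$$

There are $2(1+4+16+64)=170$ world states. The state with an empty list and register 0 is reachable from every state and has a self-loop, so the problem is regular.

The minimum of $D$ over $y$ is $2\sqrt{Lx}$. This square root makes the natural gradient flow reach the boundary in a short finite time. The next lemma bounds the total length of EM steps in the same way.

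**Lemma 2.** *Let $f=w\phi+(1-w)z$ with $0<w\le1$. Let $B\ge1$ and suppose $K=w^2L/(6400B^5)\ge2$. Let $\theta$ be fully stochastic with $D\le B$, and let $\theta'$ be an EM step for $f$ of length $\eta$. Then $\theta'$ is fully stochastic, and*

$$\phi(\theta')\ge\phi(\theta)+K\eta,\qquad |\theta_k'/\theta_k-1|\le\eta\quad(k\ge3).$$

*Consequently, along any sequence of such steps, $D$ stays at most $B$ and the lengths sum to at most $1/K$.*

*Proof.* Put $D_1=y/x$ and $D_2=Lx^2/y$. Then $x\,\partial_xD=2D_2-D_1$ and $y\,\partial_yD=D_1-D_2$. Therefore

$$S:=\sum_l\theta_l\partial_lf=(1-w)z-\frac{wD_2}{(1+D)^2}\in[-w/4,\;1-w].$$

We have $v_3=z(1-w-S)$ and $v_k=-\theta_kS$ for $k\ge4$. Thus $|v_k|\le\theta_k$ for $k\ge3$, which proves the second inequality. The same formulas give $|v_1|,|v_2|\le2$.

Since $2(2D_2-D_1)+3(D_1-D_2)=D$, some $j\in\{1,2\}$ has $\theta_j\partial_jD\ge D/5$. Also $x=D_1D_2/L$ and $y=D_1x$, so

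$$\max(x,y)\le BD^2/L\le B^2D/L.\tag{5}$$

Using $(1+D)^2\le4B^2$ and $L\ge10B^4/w$, we obtain

$$v_j\le-\frac{wD}{20B^2}+\frac{\theta_j}4\le-\frac{wD}{40B^2},\qquad\text{and hence}\qquad \frac{v_j^2}{2\theta_j}\ge2K .$$

The divergence $\mathrm{KL}(\theta'\|\theta)$ is the sum of the nonnegative terms $\theta_k'\log(\theta_k'/\theta_k)-\theta_k'+\theta_k$. Since $\theta'_j<\theta_j$, term $j$ is at least $(\eta v_j)^2/(2\theta_j)$. Letting $\vartheta\to\theta'$ in (2) gives

$$\liminf_{\vartheta\to\theta'}f(\vartheta)\ge f(\theta)+\mathrm{KL}(\theta'\|\theta)/\eta\ge f(\theta)+2K\eta .$$

The change in $z$ accounts for at most $\eta$ of this gain, so $\liminf_{\vartheta\to\theta'}\phi(\vartheta)\ge\phi(\theta)+K\eta$.

If $x'$ or $y'$ were zero, we could approach $\theta'$ with $D\to\infty$, taking $y/x\to\infty$ when both vanish. The lower limit would then be zero, a contradiction. So $x',y'>0$ and the first inequality holds. As $\phi\le1$, it gives $\eta\le1/K\le1/2$, so the other entries stay positive too. The last claim follows by summing. ∎

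### 4.2 Analysis: Stuck Away from Stationarity

**Preliminary.** We first show that in the brake problem the practical method takes EM steps. For $t\ge1$, let $p_t$ be the probability of the following event: the action at time 0 is recorded, its round ends before time $t$, and no later round ending before time $t$ refreshes.

**Lemma 3.** *In the brake problem, update (1) is $\theta'=\theta+\eta v$, where $v$ is the natural gradient of $g$ and*

$$\eta=\frac{\rho}{4g\,(T+2)}\sum_{t=1}^{T+1}p_t .\tag{6}$$

*This is an EM step for $g$. Moreover, every step along the natural gradient of $\phi$ with length in $(0,\rho/(4\phi)]$ is an EM step for $\phi$.*

*Proof.* Let $U=\rho g$ be the probability that a round writes 1. Let $\rho_k$ and $U_k$ be $\rho$ and $U$ conditioned on a designated entry of the round being action $k$. Because of the shuffle, the position of that entry does not matter. As quartic forms in $\theta$, these probabilities satisfy $\partial_k\rho=4\rho_k$ and $\partial_kU=4U_k$. The ratio $U/\rho$ is homogeneous of degree zero, so $v_k=4\theta_k(U_k-g\rho_k)/\rho$.

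Now condition on action $k$ at time 0. The event defining $p_t$ is independent of the contents of that round and of earlier rounds. On this event $r_t$ has mean $U_k+(1-\rho_k)g$. Off this event, $r_t$ does not depend on the action at time 0 and has mean $g$. Hence

$$\mathbb E[r_t\mid E_k]=g+p_t(U_k-g\rho_k)\qquad(t\ge1),\tag{7}$$

and $\mathbb E[r_0\mid E_k]=g$. Substituting into (1) gives (6).

Next read the rounds backwards until the last refresh, as in coupling from the past [11]. This gives $g=\sum_{n\ge0}(1-\rho)^nU$. Expanding over the actions in the $n+1$ rounds yields a latent variable model. The posterior of $n$ is $\rho(1-\rho)^n$, so the total count is $4/\rho$. By Lemma 1, every length up to $\rho/(4g)$ gives an EM step, and this includes (6). Replacing $U$ by $\rho\phi$ proves the claim for $\phi$. ∎

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a regular one-agent problem with 170 world states and a set $\Theta$ of fully stochastic one-state controllers with the following properties.*

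1. *$\Theta$ contains the uniform controller and at least a $1-\varepsilon$ fraction of the simplex by volume.*
2. *From every point of $\Theta$, every count-based EM algorithm is $\varepsilon$-jammed, and so is the practical method under every horizon schedule.*
3. *From every fully stochastic one-state controller there is a continuous path along which $g$ increases strictly and tends to 1.*

*Proof.* Take the brake problem with $w=\varepsilon/2$, and let $\Theta=\{D\le B,\ z\le\varepsilon/4\}$. The uniform controller has $D=2$ and $z=1/L$. For a uniformly random point of the simplex, $(Lx,Ly,Lz)$ converges in distribution, as $L\to\infty$, to independent exponential variables $(X,Y,Z)$. Thus $D$ converges in distribution to $Y/X+X^2/Y$. Choose $B\ge2$ so that this limit exceeds $B$ with probability less than $\varepsilon/2$. For large $L$, claim 1 holds and $K\ge2$.

By Lemmas 1 and 3, every move of either algorithm is an EM step for $g$. By Lemma 2 the lengths sum to at most $1/2$. Each $\theta_k$ with $k\ge3$ therefore stays between $1/2$ and $e^{1/2}<2$ times its initial value. By (4), $g\le w+\varepsilon/2=\varepsilon$ throughout. Moving probability from action 4 to action 3 increases $g$ at rate $1-w$. This proves claim 2.

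For claim 3, multiply $y$ by $\sigma^{3/2}$, multiply $x$ and all $\theta_k$ with $k\ge4$ by $\sigma$, and give the remaining probability to action 3. This multiplies $D$ by $\sqrt\sigma$. As $\sigma$ decreases from 1 to 0, both $\phi$ and $z$ increase to 1. ∎

In this example every practical update strictly increases $g$, so the doubling test never detects a difficulty. Adding agents with a single action gives the same result for any team size.

The usual discounted EM cannot jam a one-state controller in this way. Its latent trajectory has a fixed finite prior mean length, so the step lengths are bounded below. By (2) and Pinsker's inequality each step gains at least $\eta\|v\|_1^2/2$, and hence $v\to0$.

## 5 Problems with Several Agents

### 5.1 Freezing an Arbitrary Problem

Because the practical method uses one horizon for all rows, a single brake can stop a whole team.

**Theorem 2.** *Let $\mathcal M$ be a regular Dec-POMDP with average reward $g_{\mathcal M}$. Fix its controller sizes, $\varepsilon\in(0,1)$ and $\gamma>0$. There is a regular Dec-POMDP $\mathcal M^+$, with one additional agent using a one-state controller $\theta$, such that:*

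1. *For all fully stochastic $\theta$ and all fully stochastic controllers $\psi$ of the original agents, $|g^+(\psi,\theta)-g_{\mathcal M}(\psi)|\le\varepsilon$.*
2. *If $\theta$ starts uniform and all entries of $\psi$ start at $\gamma$ or above, then under every horizon schedule the practical method keeps each entry of $\psi$ between $1-\varepsilon$ and $1+\varepsilon$ times its initial value forever.*

*Proof.* Run $\mathcal M$ unchanged beside a brake with $w=\varepsilon$, and let the reward be the register. The payload at time $j$ is a random bit whose mean is the reward $R_j$ of $\mathcal M$ at that time. Then $g^+=w\phi+(1-w)g_{\mathcal M}$, which proves claim 1. Independently of $\mathcal M$, the brake can reach an empty list and register 0 and wait there, so $\mathcal M^+$ is regular.

Consider first the brake agent. The process of $\mathcal M$ is stationary and independent of the rounds, so (7) holds with payload mean $g_{\mathcal M}$. The update moves $\theta$ along the natural gradient of $\phi$ with length

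$$\eta=\frac{w\rho}{4g^+(T+2)}\sum_{t=1}^{T+1}p_t\le\frac\rho{4\phi}.$$

By Lemma 3 this is an EM step for $\phi$. Apply Lemma 2 with $f=\phi$ and $B=2$. Throughout the run, $\phi\ge1/3$, $\rho\le3/L$ and $\sum\eta=O(1/L)$.

Now consider a row of $\psi$, and suppose all entries of $\psi$ are at least $\gamma/2$. These controllers form a compact set on which the chain of $\mathcal M$ has a fixed support, so it mixes at a uniform geometric rate. Hence there are $C_1$ and $\lambda\in(0,1)$, independent of $L$, with

$$\big|\mathbb E[R_j\mid E_k]-\mathbb E[R_j\mid E_l]\big|\le C_1\lambda^j\qquad(j\ge0).$$

For $j<0$ the difference is zero, since the output of a row is independent of the past once the row is selected.

Let $h_n$ be the probability of no refresh in the $n$ time steps after a round ends. Each time step ends at most one round, so $h_{n+1}\ge(1-\rho)h_n$. A round ends at a given time with probability $1/8$, so $p_t\ge h_{t-1}/8$. For $0\le j<t$, the last refresh before $t$ therefore occurs at time $j$ with probability

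$$\rho\,h_{t-1-j}/8\le\rho\,p_t(1-\rho)^{-j}.$$

This event is independent of $\mathcal M$. Take $L$ large enough that $\rho\le(1-\lambda)/2$. Summing over $j$ and $t$ gives $|Q(k)-Q(l)|\le C_2\,\rho\sum_{t=1}^{T+1}p_t$, with $C_2$ independent of $L$ and $T$. Also $Q(l)\ge(T+1)w\phi$. By (1),

$$|\psi_k'/\psi_k-1|\le\frac{C_2\,\rho\sum_tp_t}{(T+1)\,w\phi}\le\frac{24C_2}{w^2}\,\eta .$$

For large $L$ these bounds sum to at most $\varepsilon/4$. By induction the entries stay above $\gamma/2$, and claim 2 follows. ∎

### 5.2 A World That Forgets

So far the world holds a slowly changing bit, and one might hope that a rapidly mixing world prevents jamming. It does not, because two agents can hold the bit between them as shares of a secret.

We say that a world *forgets* if there is a distribution $\pi$ such that, from every state and under every fixed sequence of four joint actions, the resulting state distribution is at least $\pi/32$ entrywise. This is a strong form of the ergodicity condition of Chatterjee et al. [4].

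**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are a regular three-agent Dec-POMDP whose world forgets, controller sizes $(1,m,m)$ with $m=O(1/\varepsilon)$, and a nonempty open set of fully stochastic controllers from which the practical method is $\varepsilon$-jammed under every horizon schedule. Controllers of the same sizes achieve average reward above $1-\varepsilon$.*

**Construction.** Let $w=\varepsilon/4$ and $m=\lceil1+8/w\rceil$. Agent 0 is the brake agent. Agents 1 and 2 have actions, observations and controller states in $\mathbb Z_m$. The reward is 1 if $a_1=a_2$ and 0 otherwise.

The world keeps the list as before, but replaces the register by a *requested pair* $b\in\mathbb Z_m^2$. It draws the next pair $b'$ as follows.

- If $(a_1,a_2)\ne b$, then $b'$ is uniform on $\mathbb Z_m^2$.
- If $(a_1,a_2)=b$, the world forms a target bit. This is the written value if there is a refresh, and the indicator of $b_1=b_2$ otherwise. Then $b'$ is a uniform equal pair if the target is 1, and a uniform unequal pair if it is 0.

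Agent $i\in\{1,2\}$ observes $o_i=b_i'-a_i$. The *obedient* controller plays $a_i=q_i$ and moves to $q_i'=q_i+o_i$. With two obedient controllers, $(a_1,a_2)=(q_1,q_2)=b$ at all times, and the rewards are exactly those of the brake problem.

Call any other output of a row a *fault*. Let $\nu$ be the largest total fault probability in a row of agent 1 or 2. The open set in the theorem is

$$D<3,\qquad z<\varepsilon/4,\qquad \nu<\rho^3 .$$

Thus agents 1 and 2 start close to deterministic. The Appendix proves the theorem by showing that faults vanish fast enough for the brake to keep working.

## 6 Conclusions

The obstruction found in [10] does not disappear when the horizon or the latent variables are changed. On one fixed unichain aperiodic problem, every count-based EM algorithm and every horizon schedule loses almost all the reward from most one-state controllers, without approaching a stationary point. The practical method can also fail for teams with memory, even in a world that forgets.

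These are worst-case constructions whose action sets grow as $\varepsilon$ decreases, and they do not contradict the benchmark results of [10]. They also do not cover methods that give different parts of a row their own step lengths. In Theorem 1, for example, a partial M-step could hold $x$ and $y$ fixed and improve the other probabilities. A generally convergent method must therefore depart from plain normalization of counts.

## References

1. Anagnostides, I., Panageas, I., Patris, N., Sandholm, T.: Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004 (2026)
2. Baum, L.E., Sell, G.R.: Growth transformations for functions on manifolds. Pacific Journal of Mathematics 27(2), 211–227 (1968)
3. Baxter, J., Bartlett, P.L.: Infinite-horizon policy-gradient estimation. Journal of Artificial Intelligence Research 15, 319–350 (2001)
4. Chatterjee, K., Lurie, D., Saona, R., Ziliotto, B.: Ergodic unobservable MDPs: decidability of approximation. arXiv:2405.12583 (2024)
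5. Chen, H., Li, J., So, A.M.C.: Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073 (2024, revised 2026)
6. Kumar, A., Zilberstein, S.: Anytime planning for decentralized POMDPs using expectation maximization. In: UAI, pp. 294–301 (2010)
7. Lange, K., Hunter, D.R., Yang, I.: Optimization transfer using surrogate objective functions. Journal of Computational and Graphical Statistics 9(1), 1–20 (2000)
8. Meng, X.L., van Dyk, D.: The EM algorithm: an old folk-song sung to a fast new tune. Journal of the Royal Statistical Society B 59(3), 511–567 (1997)
9. Nota, C., Thomas, P.S.: Is the policy gradient a gradient? In: AAMAS (2020). arXiv:1906.07073
10. Pajarinen, J., Peltonen, J.: Expectation maximization for average reward decentralized POMDPs. In: ECML PKDD 2013, Part I. LNAI, vol. 8188, pp. 129–144 (2013)
11. Propp, J.G., Wilson, D.B.: Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Structures and Algorithms 9, 223–252 (1996)
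12. Schweitzer, P.J.: Perturbation theory and finite Markov chains. Journal of Applied Probability 5(2), 401–413 (1968)
13. Toussaint, M., Storkey, A.: Probabilistic inference for solving discrete and continuous state Markov decision processes. In: ICML, pp. 945–952 (2006)
14. Wolfe, P.: On the convergence of gradient methods under constraint. IBM Journal of Research and Development 16(4), 407–411 (1972)
15. Wu, C.F.J.: On the convergence properties of the EM algorithm. Annals of Statistics 11(1), 95–103 (1983)
16. Zhang, Y., Murthy, Y., Shi, L., Wierman, A.: Finite-sample convergence in networked average reward MARL: decentralization pitfalls and entropy remedies. arXiv:2611.04072 (2026)

## Appendix: Proof of Theorem 3

Implicit constants depend only on $\varepsilon$. They do not depend on $L$, on $T$ or on the iterate. We take $L$ sufficiently large.

**The world forgets.** Fix a state and four joint actions. With probability at least $1/16$, the four recording decisions leave the list empty. Given these decisions, the pair drawn in the third transition matches the fourth action pair with probability at most $1/m\le1/2$. If it does not match, the final pair is uniform. So we may take $\pi$ to be an empty list with a uniform pair. Fully stochastic controllers give positive probability to every action and every next controller state, so the problem is also regular.

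We now show that each update preserves

$$D\le3,\qquad\nu\le\rho^3.\tag{8}$$

Let $g$ denote the obedient value (4). Under (8), $g\ge w/4$, $1/(m-1)\le g/2$ and $\rho\le4\min(x,y)/L$. Put $H=\min(T+2,1/\rho)$ and $F=H/(T+2)$.

**Comparison with obedient controllers.** We use standard perturbation estimates [12] for the chain on $(s,\boldsymbol q,\boldsymbol a)$. Let $P$ be its kernel and $\alpha$ its stationary distribution when agents 1 and 2 are obedient. Tildes mark the corresponding objects for the actual controllers, with the same $\theta$. Corresponding rows of $P$ and $\tilde P$ differ by $O(\nu)$ in the $\ell_1$ norm.

Under $P$, any starting state leads to $(a_1,a_2)=(q_1,q_2)=b$ within two time steps. The lists of two copies can be coupled in expected time $O(1)$. After that, the copies can be made to meet at the next refresh, in expected time $O(1/\rho)$. So for some $n=\Theta(1/\rho)$, the kernel $P^n$ contracts signed measures of total mass zero by a factor $1/4$. Since $n\nu=O(\rho^2)$, the kernel $\tilde P^n$ contracts them by $1/2$. For such a measure $\mu$, the identities

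$$\tilde\alpha-\alpha=\sum_{t\ge0}\tilde\alpha(\tilde P-P)P^t,\qquad \tilde P^t-P^t=\sum_{j=0}^{t-1}\tilde P^j(\tilde P-P)P^{t-1-j}\tag{9}$$

give $\|\tilde\alpha-\alpha\|_1=O(\rho^2)$ and $\|\mu(\tilde P^t-P^t)\|_1=O(\nu t\,2^{-t/n})\|\mu\|_1$.

For the obedient chain, define $Q(k)$ by conditioning on the use of the row and forcing its output to be $k$. This makes sense even when $k$ is a fault. In that chain, the successive values of $b_i$ for a fixed $i$ are independent and uniform, and they are independent of the lists and rewards. Each row is therefore used with probability at least $1/m^2$. It follows that the state distributions just after the forced output differ by $O(\rho^2)$ between the two chains. The difference of these distributions for two outputs $k$ and $l$ has total mass zero. Summing the above estimates over the window gives

$$\tilde g=g+O(\rho^2),\qquad Q(k)-Q(l)=O(H),\qquad \tilde Q(k)-\tilde Q(l)=Q(k)-Q(l)+O(\rho^2H).\tag{10}$$

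**The brake agent.** Let $\theta^\circ=\theta+\eta v$ be the update of Lemma 3, and let $\theta'$ be the actual update. We have $p_t\ge(1-\rho)^{t-1}/8$. Also $\sum_tp_t\le8/\rho$, the expected time from the end of a round to the next refresh. Hence $\sum_{t=1}^{T+1}p_t=\Theta(H)$, and (6) gives $\eta=\Theta(\rho F)$.

The bounds $|v_1|,|v_2|\le2$ and $|v_k|\le\theta_k$ for $k\ge3$ show that $\theta_k^\circ/\theta_k=1+O(F/L)$ for every $k$. The denominator of the actual update is $(T+2)\tilde g$, so (10) gives $\theta_k'/\theta_k=\theta_k^\circ/\theta_k+O(\rho^2F)$. In particular $\theta'_k=\theta_k^\circ(1+O(\eta))$. This perturbation changes $D$ by a factor $1+O(\eta)$, and so changes $\phi$ by $O(\eta)$.

Apply Lemma 2 to $\theta^\circ$ with $B=3$. Since $K$ grows linearly in $L$, we obtain

$$\phi(\theta')\ge\phi(\theta)+K\eta/2,\qquad \theta'_k/\theta_k=1+O(\eta)\quad(k\ge3),\qquad \rho'/\rho=1+O(F/L).\tag{11}$$

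The last estimate holds because $\rho$ is a polynomial of degree three in $x,y$ with positive coefficients. The first shows that $D'\le3$.

**Faults.** Consider a row of agent 1 or 2 in the obedient chain. By the independence noted above, every reward has mean $g$ given the obedient output. We compare this with a forced fault.

- A faulty action at time 0 makes the actions disagree with the requested pair at times 0 and 1. The mean rewards at those times are $(1-g)/(m-1)$ and $1/m$.
- A faulty transition makes them disagree at time 1. The mean reward at that time is $(1-g)/(m-1)$.

All these means are at most $g/2$. In both cases, at time 2 we again have $(a_1,a_2)=(q_1,q_2)=b$, with $b$ uniform on $\mathbb Z_m^2$ and independent of the list. The mean reward is then $1/m$ until a refresh, and $g$ afterwards. The probability of no refresh at times $2,\dots,t-1$ is at least $(1-\rho)^t$. Hence

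$$Q(\text{obedient})-Q(\text{fault})\ge\frac g2\sum_{t=1}^{T+1}(1-\rho)^t=\Omega(H).$$

Write $\tilde Q_0\le T+2$ for the value of the obedient output in the actual chain. By (10), every fault has $\tilde Q\le\tilde Q_0-cH$ for a constant $c>0$. If the row has total fault probability $e\le1/2$, then (1) gives

$$e'\le e\,\frac{\tilde Q_0-cH}{\tilde Q_0-e\,cH}\le e\,(1-cF/2).$$

By (11), $\rho'^3\ge\rho^3(1-O(F/L))\ge\rho^3(1-cF/2)$. Thus $\nu'\le\rho'^3$, and (8) is preserved. The controllers remain fully stochastic because every $\tilde Q(k)$ is positive.

**Jamming.** By (11), $\sum\eta\le2/K=O(1/L)$ over the entire run. So $\theta_3$ and $\theta_4$ stay within a factor 2 of their initial values, and

$$\tilde g\le w+\varepsilon/2+O(\rho^2)\le\varepsilon .$$

For either chain, differentiating the first identity in (9) shows that the derivative of the average reward, when probability moves from action 4 to action 3, is the limit of the corresponding difference $Q(3)-Q(4)$ as $T\to\infty$. For the obedient chain this derivative is $1-w$. By (10), for the actual chain it is $1-w+O(\rho)\ge1-\varepsilon$. The run is therefore $\varepsilon$-jammed.

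Finally, from any iterate, move nearly all the probability of the actions $k\ge4$ to action 3. This preserves (8), and $x+y=O(1/L)$ by (5). By (4) and (10), the resulting average reward is at least $1-w-O(1/L)>1-\varepsilon$. ∎
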